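# An exact condition for line-independent plug-and-play control of linear islanded microgrids with gain tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear models of AC Islanded microGrids (ImGs) in which every bus hosts a Distributed Generation Unit (DGU) with a local state-feedback controller and integral action. Lines are RL, either dynamic or quasi-stationary. The topology and the line resistances are arbitrary, and the line time constants range over a given set with at least two elements. A catalogue of DGU designs is Plug-and-Play (PnP) if every ImG assembled from it is asymptotically stable. For catalogues that are open in the control gains, we give a necessary and sufficient condition for this property. It consists of two local stability checks and, at each frequency, a local inequality involving one shared multiplier. The multiplier is homogeneous but may be nonlinear. Linear multipliers, which underlie existing topology-independent certificates, always exist for a single design taken from an open PnP catalogue. For bounded time constants, we exhibit three designs that lie in one open PnP catalogue and have no common linear multiplier.

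## 1 Introduction

An Islanded microGrid (ImG) operates without the main grid, so its Distributed Generation Units (DGUs) must set voltage and frequency themselves [1]. Units join and leave during the life of the network. It is therefore desirable to certify each local controller separately, in a way that guarantees stability of whatever network is eventually built.

Riverso, Sarzo and Ferrari-Trecate [2] introduced such a Plug-and-Play (PnP) scheme for meshed ImGs. Their main result, Proposition 3, deduces collective stability from structured local Lyapunov inequalities. It assumes Quasi-Stationary Lines (QSL) and equal shunt capacitances, and it treats a resistive coupling term as zero. Tucci and Ferrari-Trecate [3] observed that the structured inequality can hold only in non-strict form. They removed the last two assumptions and made the design independent of the lines. Passivity arguments have since covered line dynamics and classes of nonlinear loads [4, 5].

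Frequency-dependent multipliers give less restrictive tests [6, 7]. Vorobev et al. [8] certify all topologies with a prescribed range of R/X ratios by means of a 2×2 matrix shared by all devices and lines. Hallinan and Lestas [9] give a general framework based on quadratic constraints.

These conditions are sufficient. When they fail, one does not learn whether an unstable ImG exists. Converse theorems are available when the environment is an arbitrary passive system [10], or when the uncertainty is a scaling or a congruence [11]. Networks of RL lines form a different class, and we know of no converse for them that covers heterogeneous multivariable units.

In this paper we prove such a converse for the model and the controller structure of [2], with dynamic or QSL lines. We call a catalogue of designs *open* if each of its gains has some tolerance, however small. The results are as follows.

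- An open catalogue is PnP if and only if its designs pass two local stability checks and share, at each frequency, a possibly nonlinear multiplier (Theorem 1).
- If the line time constants range over an open interval, then on compact sets of admittances and time constants the multiplier can be taken to be a polynomial times a power of the norm. With dynamic lines, one frequency is excluded (Proposition 3).
- The matrix inequalities of [8] are necessary for any single design that belongs to an open PnP catalogue (Proposition 4). Linear multipliers are also exact for catalogues of balanced designs that are open within that class (Proposition 5).
- For bounded time constants, we determine exactly when finitely many locally stable designs of the type used in [2, 3] have a gain tolerance valid for all networks (Proposition 6).
- For bounded time constants, there are open PnP catalogues with no linear multiplier (Section 4.2). Theorem 1 therefore certifies strictly more catalogues than linear multipliers do.

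The model is linear, clocks are synchronized, and every bus hosts a DGU. Controllers that are retuned according to the attached lines lie outside the characterization.

The sufficiency proof is the usual combination of a power balance and a homotopy, as in [8, 9]. Nonlinear test functions are familiar from $L^p$ estimates for diffusive coupling [12]. The necessity proof uses linear programming duality and a common-eigenvector argument in the style of Krein and Rutman [13]. Its main new steps are the construction of an actual ImG from a dual solution and a Harnack-type estimate for multipliers.

Section 2 gives the model. Section 3 contains the exact condition, its finite-dimensional forms and the PnP operations. Section 4 presents two examples, and Section 5 concludes.

## 2 Microgrid model

On $\mathbb C^2$ we use the real inner product $\langle a,b\rangle=\operatorname{Re}a^*b$. We write $\operatorname{He}M=(M+M^*)/2$ and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

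### 2.1 Microgrid composed of $N$ DGUs

The DGUs are the nodes of a finite simple graph, and $\mathcal N_i$ is the set of neighbours of DGU $i$. In the $dq$ frame rotating at $\omega_0>0$, the model of [2] is

$$
\begin{aligned}
C_i(\dot V_i+\omega_0JV_i)&=k_iI_{ti}-I_{Li}+\sum_{l\in\mathcal N_i}I_{il},\\
L_{ti}(\dot I_{ti}+\omega_0JI_{ti})&=-R_{ti}I_{ti}-k_iV_i+u_i .
\end{aligned}\tag{1}
$$

Here $V_i$ is the bus voltage, $I_{ti}$ the filter current, $u_i$ the converter voltage and $k_i$ the transformer ratio. Signals take values in $\mathbb R^2$ and parameters are positive. The load current is $I_{Li}=G_iV_i+d_i$, where $d_i$ is exogenous and $G_i\in\mathbb R^{2\times2}$ is arbitrary. In [2], $G_i=0$. A nonzero $G_i$ can represent a linearized static load.

### 2.2 Dynamic and QSL line models

Each line carries the current $I_{il}=-I_{li}$, which satisfies

$$
L_{il}(\sigma\dot I_{il}+\omega_0JI_{il})=-R_{il}I_{il}+V_l-V_i. \tag{2}
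$$

We fix either $\sigma=1$ (dynamic lines) or $\sigma=0$ (QSL). The following assumption holds throughout.

**Assumption 1.** The resistances $R_{il}>0$ are arbitrary. The time constants $\tau_{il}=L_{il}/R_{il}$ are arbitrary elements of a set $T\subset(0,\infty)$ with at least two elements.

The admittance of a line is $R_{il}^{-1}y_{\tau_{il}}(s)$, where $y_\tau(s)=(I+\tau(\sigma sI+\omega_0J))^{-1}$. Let $e_\pm=(1,\mp j)^T/\sqrt2$ be the eigenvectors of $J$, and write $x=x_+e_++x_-e_-$. In these *sequence coordinates*, at a frequency $\nu>0$,

$$
y_\tau:=y_\tau(j\nu)=\operatorname{diag}(y_\tau^+,y_\tau^-),\qquad y_\tau^\pm=\frac1{1+j\tau(\sigma\nu\pm\omega_0)} . \tag{3}
$$

In particular, $\operatorname{He}y_\tau\succ0$ and $\|y_\tau\|\le1$.

## 3 Plug-and-play decentralized voltage control

### 3.1 Decentralized control scheme with integrators

Dropping the index of the DGU, the controller of [2] is

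$$
\dot v=V_{\rm ref}-V,\qquad u=K_VV+K_II_t+K_vv ,
$$

with gain $K=[K_V\ K_I\ K_v]\in\mathbb R^{2\times6}$. If the closed loop is asymptotically stable, the integrators remove the tracking error for constant references and constant $d_i$. We therefore set these inputs to zero. With $w=kI_t$, we have $\dot w=-Aw-BV+Dv$, where

$$
A=\omega_0J+\frac{R_tI-K_I}{L_t},\qquad B=\frac{k(kI-K_V)}{L_t},\qquad D=\frac{kK_v}{L_t}.
$$

The map $K\mapsto(A,B,D)$ is an affine bijection. We call $\kappa=(C,G,A,B,D)$ a *design*. The isolated DGU, with state $(V,w,v)$, has state matrix and admittance

$$
F=\begin{bmatrix}-\omega_0J-G/C&I/C&0\\-B&-A&D\\-I&0&0\end{bmatrix},\qquad
Y_\kappa(s)=C(sI+\omega_0J)+G+(sI+A)^{-1}\Big(B+\frac Ds\Big). \tag{4}
$$

**Definition 1.** A *catalogue* $\mathcal K$ is a nonempty set of designs. It is *PnP* if every ImG whose DGUs have designs in $\mathcal K$, with repetitions allowed, is asymptotically stable. It is *open* if each of its designs remains in $\mathcal K$ under all sufficiently small changes of the gain. A design is *admissible* if $F$ and $-A$ are Hurwitz.

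For admissible designs, put $\mathcal A_\nu=\{Y_\kappa(j\nu):\kappa\in\mathcal K\}$. A set $\mathcal A\subset\mathbb C^{2\times2}$ is *resonant* at $\nu$ if, for some graph, some lines as in Assumption 1 and some $Y_i\in\mathcal A$, the nodal equations

$$
Y_ix_i+\sum_{l\in\mathcal N_i}R_{il}^{-1}y_{\tau_{il}}(x_i-x_l)=0,\qquad i=1,\dots,N, \tag{5}
$$

have a nonzero solution.

**Proposition 1.**

(i) A catalogue of admissible designs is PnP if and only if no $\mathcal A_\nu$, $\nu>0$, is resonant at $\nu$.

(ii) If $\mathcal K$ is open and PnP, then its designs are admissible and every $\mathcal A_\nu$ is open in $\mathbb C^{2\times2}$.

*Proof.* (i) At $s=j\nu$ with $\nu>0$, the bus voltages determine all other components of an eigenvector. Hence $j\nu$ is a closed-loop eigenvalue exactly when (5) has a nonzero solution. This proves necessity.

Zero is never an eigenvalue. Indeed, the integrators would force $V_i=0$. The line currents and the $w_i$ would then vanish, so $D_iv_i=0$. Since $F_i$ is invertible, so is $D_i$, and $v_i=0$.

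For sufficiency, multiply the line currents in (1) by $\theta\in[0,1]$. At $\theta=0$ the closed-loop matrix is block triangular and Hurwitz. For $\theta>0$ the system is an ImG with line parameters $R_{il}/\theta$ and $L_{il}/\theta$, so it has no imaginary eigenvalue. By continuity of the spectrum, it is Hurwitz at $\theta=1$.

(ii) One DGU is an ImG, so $F$ is Hurwitz. Suppose that $-A$ is not Hurwitz. After replacing $A$ by $A-\delta I$ with a small $\delta>0$, the polynomial $\det(sI+A)$ has a zero with positive real part. Join two copies of this design by a line with $R=1/t$. Every zero in $\operatorname{Re}s>0$ of

$$
\det\big[s(sI+A)\big(C(sI+\omega_0J)+G+2ty_\tau(s)\big)+sB+D\big]
$$

is an eigenvalue, with an eigenvector satisfying $V_1=-V_2$. Divided by $t^2$, this function converges locally uniformly to $4s^2\det(sI+A)\det y_\tau(s)$ as $t\to\infty$. By Hurwitz's theorem on zeros of analytic functions, the ImG is unstable for large $t$, a contradiction.

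Finally, $B+D/(j\nu)$ ranges over an open set of complex matrices when $(B,D)$ ranges over an open set. Thus $\mathcal A_\nu$ is open. ∎

### 3.2 Decentralized PnP control based on multipliers

The only object shared by the DGUs will be the following.

**Definition 2.** A *multiplier* for $\mathcal A$ at $\nu$ is a map $\varphi:\mathbb C^2\to\mathbb C^2$ such that

$$
\langle\varphi(x)-\varphi(x'),\,y_\tau(x-x')\rangle\ge0\qquad\text{for all }x,x'\text{ and }\tau\in T, \tag{L}
$$

$$
\langle\varphi(x),Yx\rangle>0\qquad\text{for all }x\ne0\text{ and }Y\in\mathcal A. \tag{D}
$$

It is *linear* if $\varphi(x)=Mx$ with $M\in\mathbb C^{2\times2}$.

The choice $\varphi(x)=x$ gives the frequency-wise strict passivity test. To prove that multipliers are necessary, we must turn certain idealized networks into actual ImGs.

**Proposition 2.** Fix $\nu>0$. Suppose that, for each $Y\in\mathcal A$, we have $Y+zI\in\mathcal A$ for all small $z\in\mathbb C$. Let $Y_1,\dots,Y_m\in\mathcal A$. Consider a finite graph, with parallel edges allowed, in which node $n$ carries the admittance $\sum_r\mu_{nr}Y_r$ with real $\mu_{nr}\ge0$, and each edge carries a positive multiple of some $y_\tau$, $\tau\in T$. If its nodal equations have a solution that is nonzero at a node with $\sum_r\mu_{nr}>0$, then $\mathcal A$ is resonant at $\nu$.

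*Proof.* Restrict the graph to the connected component of that node. Let $W(z)$ be its nodal matrix with each $Y_r$ replaced by $Y_r+zI$, and let $f(z)=\det W(z)$. Then $f(0)=0$. For large real $z$ we have $\operatorname{He}W(z)\succ0$, because the graph is connected, $\operatorname{He}y_\tau\succ0$, and some $\mu_{nr}$ is positive. Hence $f\not\equiv0$.

Choose $\rho>0$ such that all $Y_r+zI$ lie in $\mathcal A$ for $|z|<\rho$. By Hurwitz's theorem, $f$ keeps a zero in this disc, and remains nonzero as a polynomial, under small changes of the $\mu_{nr}$. We may therefore take them to be positive rationals. After multiplying $W$ by an integer, they are integers larger than the number of edges.

Replace node $n$ by a cluster containing $\mu_{nr}$ nodes of admittance $Y_r+zI$ for each $r$. Attach the old edges to distinct nodes of the clusters. Join the nodes of each cluster by a path of lines of admittance $ty_\tau$, for one fixed $\tau\in T$. The new graph is simple and has one unit per node. Its nodal matrix has the form $W'(z)+t\,\mathcal L\otimes y_\tau$, where $\mathcal L$ is the Laplacian of the paths.

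The kernel of $\mathcal L$ consists of the vectors that are constant on clusters. The compression of $W'(z)$ to these vectors is $W(z)$. In a basis adapted to the kernel and its orthogonal complement, one sees that the leading coefficient in $t$ of the new determinant is a nonzero constant times $f(z)$. For large $t$, Hurwitz's theorem gives a zero with $|z|<\rho$. This is a resonance of $\mathcal A$. ∎

We can now state the main result.

**Theorem 1.** Let Assumption 1 hold, with dynamic or QSL lines.

(i) If all designs in $\mathcal K$ are admissible and $\mathcal A_\nu$ has a multiplier at every $\nu>0$, then $\mathcal K$ is PnP.

(ii) Conversely, if $\mathcal K$ is open and PnP, then all its designs are admissible and $\mathcal A_\nu$ has a multiplier at every $\nu>0$. The multiplier can be chosen so that

$$
\varphi(\lambda x)=|\lambda|^{p-2}\lambda\,\varphi(x),\qquad c_1|x|^{p-1}\le|\varphi(x)|\le c_2|x|^{p-1} \tag{6}
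$$

for all $\lambda\in\mathbb C\setminus\{0\}$ and $x\neq0$. The numbers $p\ge1$ and $c_1,c_2>0$ may depend on $\nu$.

*Proof.* (i) Pair equation $i$ of (5) with $\varphi(x_i)$ and add. This gives

$$
\sum_i\langle\varphi(x_i),Y_ix_i\rangle+\sum_{\text{lines}}R_{il}^{-1}\langle\varphi(x_i)-\varphi(x_l),y_{\tau_{il}}(x_i-x_l)\rangle=0 .
$$

By (L) and (D), all $x_i$ vanish. Proposition 1(i) applies.

(ii) Fix $\nu$. By Proposition 1, the designs are admissible and $\mathcal A=\mathcal A_\nu$ is open and not resonant. We regard (L) and (D) as linear inequalities in the unknown values $\varphi(x)\in\mathbb R^4$. We write (D$_0$) for (D) with $\ge$ in place of $>$.

*Step 1: every finite subfamily of (L) and (D) has a solution.* Suppose not. By Motzkin's transposition theorem [14], a nonnegative combination of the left-hand sides vanishes identically, with a positive weight on at least one strict inequality. The coefficient of $\varphi(x)$ in this combination is

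$$
\sum_Y\mu_{x,Y}\,Yx+\sum_{x',\tau}b_{\{x,x'\},\tau}\;y_\tau(x-x')=0 ,
$$

where all weights are nonnegative and $\mu_{x,Y}>0$ for some $x\ne0$. These are the nodal equations of a graph whose nodes are the points $x$ involved, node $x$ having voltage $x$. Proposition 2 makes $\mathcal A$ resonant, a contradiction.

*Step 2: one value of $\varphi$ bounds all the others.* Say that $x$ *controls* $x'$ if finitely many of the inequalities (L) and (D$_0$) imply $|\varphi(x')|\le c|\varphi(x)|$ for some constant $c$. This relation is transitive. Fix $x\neq0$ and let $U$ be the set of points it controls. We prove that $U=\mathbb C^2$.

We use (L) in the form

$$
\langle\varphi(x'),y_\tau(u-x')\rangle\le\langle\varphi(u),y_\tau(u-x')\rangle . \tag{7}
$$

We also use the following fact. If finitely many vectors positively span a real space, then upper bounds on the inner products of $\xi$ with them bound $|\xi|$ linearly. Fix two distinct time constants in $T$, and let $y$ and $\tilde y$ be the corresponding matrices (3).

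*(a) $U$ has an interior point.* Take a small open ball in $\mathcal A$ and a small $t>0$. As $Y$ ranges over the ball, the matrices

$$
S_Y=(I+ty^{-1}Y)^{-1}
$$

are well defined and form an open set. Let $u\ne0$ and $x'=S_Yu$. Then $y(u-x')=tYx'$, so (7) gives

$$
\langle\varphi(x'),Yx'\rangle\le|Yx'|\,|\varphi(u)| .
$$

The set $\mathcal Ax'$ is open. For small $\delta>0$ it therefore contains $Yx'-\delta b$, where $b$ runs over a real orthonormal basis of $\mathbb C^2$ and its negatives. By (D$_0$),

$$
\delta\langle\varphi(x'),b\rangle\le\langle\varphi(x'),Yx'\rangle. \tag{8}
$$

Thus $u$ controls $S_Yu$. In particular, $U$ contains the open set $\{S_Yx\}$.

*(b) $U$ contains a cylinder.* By (a), in sequence coordinates $U$ contains a product $\Delta\times\Omega$ of open discs. Let $\Delta$ have centre $a_0$ and radius $r$. Since $\sigma\nu+\omega_0>0$, the arguments of $y^+$ and $\tilde y^+$ differ by some $\gamma\in(0,\pi/2)$.

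Take $x'$ with $x'_-\in\Omega$ and $r\le|x'_+-a_0|<r/\cos(\gamma/2)$. The directions of $a-x'_+$, $a\in\Delta$, fill an open arc longer than $\pi-\gamma$. Multiplication by $y^+$ and by $\tilde y^+$ gives two overlapping arcs whose union is longer than $\pi$. Finitely many of these directions therefore positively span $\mathbb C$. Applying (7) with the corresponding points $u=(a,x'_-)$ bounds the component $\varphi_+(x')$.

Next apply (7) with $u=(a_0,x'_-+h)$, where $h\in\{\pm\delta,\pm j\delta\}$ and $\delta$ is small. Since $\varphi_+(x')$ is already bounded, this bounds $\varphi_-(x')$. Hence $x'\in U$, and $r$ can be replaced by $r/\cos(\gamma/2)$. Iterating, we obtain $\mathbb C\times\Omega\subset U$.

*(c) $U$ is the whole space.* Choose a nonzero $b\in\Omega$ and let $\Gamma=\mathbb C\times\{b\}$. Choose $Y$ in the ball of (a) with $S_Ye_+\notin\mathbb Ce_+$. The set $U$ contains the nonparallel complex affine lines $\Gamma$ and $S_Y\Gamma$. Midpoints of pairs of points on these lines fill $\mathbb C^2$. Every $x'$ is therefore interior to the convex hull of finitely many points $u\in U$. The vectors $y(u-x')$ then positively span $\mathbb C^2$, and (7) gives $x'\in U$.

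*Step 3: existence of a multiplier.* Fix $x_0\neq0$ and $Y_0\in\mathcal A$, and put $\ell(\varphi)=\langle\varphi(x_0),Y_0x_0\rangle$. Let $\mathcal C$ be the convex set of maps that satisfy (L), (D$_0$) and $\ell(\varphi)=1$.

As in (8), finitely many inequalities and the normalization $\ell(\varphi)=1$ bound $|\varphi(x_0)|$. By Step 2, for each $x'$ there is then a constant $c(x')$ such that finitely many inequalities and the normalization imply $|\varphi(x')|\le c(x')$. Thus $\mathcal C$ is a closed subset of the compact product of the balls of radii $c(x')$, with the topology of pointwise convergence.

To see that $\mathcal C$ is nonempty, take any finite family of inequalities, including the one for $(x_0,Y_0)$. Add those that bound the values occurring in it. Solve the enlarged family by Step 1, normalize, and set $\varphi=0$ at all points not occurring in the original family. The result lies in the product of balls and satisfies the original family. The finite intersection property gives $\mathcal C\neq\emptyset$.

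By Step 2, an element of $\mathcal C$ cannot vanish at any $x\ne0$. The linear functional $Y\mapsto\langle\varphi(x),Yx\rangle$ is then nonzero and nonnegative on the open set $\mathcal A$, so it is positive there. Every element of $\mathcal C$ is thus a multiplier.

*Step 4: homogeneity.* For $\lambda\neq0$, define $(\Lambda_\lambda\varphi)(x)=\lambda^{-1}\varphi(\lambda x)$. These continuous linear operators commute. They preserve (L) and (D), because $\langle\lambda^{-1}a,b\rangle=|\lambda|^{-2}\langle a,\lambda b\rangle$.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Applied to $\varphi\mapsto\Lambda_\lambda\varphi/\ell(\Lambda_\lambda\varphi)$, it gives an eigenvector of $\Lambda_\lambda$ in $\mathcal C$. The eigenvectors in $\mathcal C$ with that eigenvalue form a compact convex set, which the other normalized operators preserve. By induction, any finite number of the operators have a common eigenvector. The fixed-point sets are closed, so compactness gives $\varphi\in\mathcal C$ with

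$$
\Lambda_\lambda\varphi=\chi(\lambda)\varphi\quad\text{for all }\lambda\ne0,
$$

where $\chi$ is positive and multiplicative.

Inequality (7), with the vertices of a large cube as the points $u$, shows that $\varphi$ is bounded on bounded sets. Hence $\chi$ is locally bounded, and so $\chi(\lambda)=|\lambda|^{p-2}$ for some real $p$. Boundedness near the origin gives $p\ge1$, and boundedness on the unit sphere gives $c_2$.

If no $c_1$ existed, there would be unit vectors $u_n\to u$ with $\varphi(u_n)\to0$. Apply (7) to $u_n$ and $x'=S_Yu$, and pass to the limit. This gives $\langle\varphi(x'),Yx'\rangle\le0$, contradicting (D). ∎

**Remark 1.** Steps 1–4 use only that $\mathcal A$ is an open set of matrices. The equivalence between absence of resonance and existence of a multiplier therefore holds for admittances of devices of any order, including measured ones.

### 3.3 Finite-dimensional forms of the condition

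We first show that, on compact sets, finitely many parameters describe a suitable multiplier. Derivatives are taken in the real sense.

**Proposition 3.** Let $T$ be an open interval and let $\mathcal K$ be open and PnP. Let $\nu>0$ satisfy $\sigma\nu\ne\omega_0$, and let $\mathcal A^0\subset\mathcal A_\nu$ and $T^0\subset T$ be compact. Then there are a homogeneous polynomial map $P$ in $(x,\bar x)$ and a real $q>-\deg P$ such that

$$
\langle P(x),Yx\rangle>0,\qquad \big\langle P'(x)h+q\langle x,h\rangle P(x),\,y_\tau h\big\rangle>0 \tag{9}
$$

for all unit vectors $x,h$, all $Y\in\mathcal A^0$ and all $\tau\in T^0$. Any such pair gives a multiplier $|x|^qP(x)$ for $\mathcal A^0$ and $T^0$.

*Proof.* For the last claim, set the map equal to zero at the origin. The second inequality in (9) is the derivative form of (L). Integrating it along segments that avoid the origin, and using continuity, gives (L).

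For the first claim, take $\varphi$ from Theorem 1(ii). Since $\sigma\nu\neq\omega_0$, both $\arg y_\tau^+$ and $\arg y_\tau^-$ are strictly monotone in $\tau$.

*Continuity.* Fix $x$. Let $E$ be the compact set of all limits of $\varphi(x_n)$ with $x_n\to x$, including $\varphi(x)$. Take a nonzero $h\in\mathbb Ce_+$ and a cluster value $\xi\in E$ of $\varphi(x+th)$ as $t\downarrow0$. By (L),

$$
\langle\xi-a,y_\tau h\rangle\ge0\qquad\text{for all }a\in E,\ \tau\in T .
$$

The support function of the projection of $E$ on the $+$ coordinate is thus linear on an open sector. As $h$ varies, these sectors cover the connected set $\mathbb C\setminus\{0\}$. The support function is therefore linear, and the projection is a point. The same holds for the $-$ coordinate. Hence $\varphi$ is continuous, and (6) gives $\varphi(0)=0$ and $p>1$.

*A strict solution of (L).* We construct a continuous $\psi$, homogeneous as in (6), such that

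$$
\langle\psi(x)-\psi(x'),y_\tau(x-x')\rangle\ge c|x-x'|^2,\qquad \tau\in T^0, \tag{10}
$$

on every ball of radius $1/2$ centred on the unit sphere, with a common $c>0$. If $p=2$, take $\psi(x)=x$.

Let $p\ne2$ and put $\alpha_\pm=\varphi_\pm(e_\pm)$. These numbers are nonzero. Indeed, if $\alpha_+=0$, then $\beta=\varphi_-(e_+)\ne0$. Inequality (L) for the pair $\lambda e_+,e_-$ then says that

$$
\operatorname{Re}\big(\overline{\varphi_+(e_-)}\,y_\tau^+\lambda\big)+|\lambda|^{p-2}\operatorname{Re}\big(\overline{\beta\lambda}\,y_\tau^-\big)
$$

is bounded above. This function of $\lambda$ is odd and unbounded, a contradiction. The argument for $\alpha_-$ is the same.

Put $g_\pm(u)=\alpha_\pm|u|^{p-2}u$ for $u\in\mathbb C$. Restricting (L) to the two coordinate axes gives

$$
\operatorname{Re}\big(\overline{g_\pm'(u)h}\;y_\tau^\pm h\big)\ge0\qquad(u,h\neq0,\ \tau\in T).
$$

The number inside the real part is nonzero because $p>1$, and its argument is strictly monotone on the open interval $T$. The inequality is therefore strict. On $T^0$, its left side is at least a positive constant times $|u|^{p-2}|h|^2$. Taking $u=h=1$ also gives $\operatorname{Re}(\bar\alpha_\pm y_\tau^\pm)>0$.

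If $p<2$, the map $\psi_0(x)=(g_+(x_+),g_-(x_-))$ satisfies (10), by integration along segments that avoid the axes and by continuity. If $p>2$, then $\psi_0$ is $C^1$. For unit $x,h$, the nonnegative form $\langle\psi_0'(x)h,y_\tau h\rangle$ vanishes only when $x$ lies on one axis and $h$ on the other. At such pairs, the corresponding form of $\psi_1(x)=|x|^{p-2}(\alpha_+x_+,\alpha_-x_-)$ equals $\operatorname{Re}(\bar\alpha_\pm y_\tau^\pm)>0$. By compactness, $\psi_0+\delta\psi_1$ satisfies (10) for small $\delta>0$.

*Smoothing.* For small $\delta'>0$, the map $\varphi_1=\varphi+\delta'\psi$ satisfies (D) on $\mathcal A^0$, and it satisfies (10) with some $c>0$. Let $\rho$ be a smooth radial probability density supported in the unit ball of $\mathbb R^4$. Define

$$
\Phi(x,r)=\int\varphi_1(x+rz)\rho(z)\,dz,\qquad \varphi_2(x)=\Phi(x,\varepsilon|x|).
$$

The map $\varphi_2$ is smooth off the origin and has the same homogeneity as $\varphi$. For $|x|=1$,

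$$
\varphi_2'(x)h=\partial_x\Phi(x,\varepsilon)h-\langle x,h\rangle\int\big(\varphi_1(x+\varepsilon z)-\varphi_1(x)\big)\operatorname{div}(z\rho(z))\,dz .
$$

By (10), the inner product of the first term with $y_\tau h$ is at least $c|h|^2$. The integral tends to zero uniformly as $\varepsilon\to0$, by continuity. For small $\varepsilon$, the map $\varphi_2$ thus satisfies (D) on $\mathcal A^0$ and the strict derivative form of (L) on $T^0$.

*Approximation.* Approximate $\varphi_2$ in $C^1$ near the unit sphere by a polynomial $Q$, and average $\lambda^{-1}Q(\lambda x)$ over $|\lambda|=1$. The approximation is preserved, and only monomials of odd degree remain. Multiply them by powers of $|x|^2$ to reach a common degree. This gives a homogeneous $P$ with the same values on the sphere. Set $q=p-1-\deg P$. Then $|x|^qP(x)$ and $\varphi_2$ have the same radial homogeneity and are $C^1$-close on the sphere. Inequalities (9) follow. ∎

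For fixed $q$ and fixed degree, the constraints (9) are linear in the coefficients of $P$. We next give two cases in which a linear multiplier is enough.

**Proposition 4.** Let the design $\kappa$ belong to an open PnP catalogue. Then, for every $\nu>0$, there is $M\in\mathbb C^{2\times2}$ with

$$
\operatorname{He}(M^*Y_\kappa(j\nu))\succ0,\qquad \operatorname{He}(M^*y_\tau)\succeq0\quad(\tau\in T). \tag{11}
$$

Conversely, if $\kappa$ is admissible and (11) is feasible for every $\nu>0$, then $\{\kappa\}$ is PnP.

*Proof.* The converse is Theorem 1(i). For the first claim we use Gaussian averaging, as in statistical linearization. Put $Y=Y_\kappa(j\nu)$ and take $\varphi$ from Theorem 1(ii). The map $y_\tau^*\varphi$ is monotone on $\mathbb R^4$, hence continuous almost everywhere [15, Ch. 12], so $\varphi$ is measurable. Since $\mathcal A_\nu$ contains a ball around $Y$, (D) and (6) give

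$$
\langle\varphi(x),Yx\rangle\ge c|x|^p\quad\text{for some }c>0. \tag{12}
$$

Let $\mathcal M$ be the convex cone of matrices satisfying the second condition in (11). Let $X$ be a centred circular complex Gaussian vector with covariance $\Sigma\succ0$. The smooth map $a\mapsto\mathbb E\varphi(X+a)$ satisfies (L). Differentiating the Gaussian density, its derivative at zero in direction $h$ is

$$
\mathbb E[\varphi(X)X^*]\Sigma^{-1}h+\mathbb E[\varphi(X)\,h^*\Sigma^{-1}X].
$$

The second term changes sign under $X\mapsto jX$, so it vanishes. Hence $M_\Sigma=\mathbb E[\varphi(X)X^*]\Sigma^{-1}$ belongs to $\mathcal M$. Moreover,

$$
\mathbb E\langle\varphi(X),YX\rangle=\operatorname{Re}\operatorname{tr}(M_\Sigma^*Y\Sigma).
$$

Suppose that (11) is infeasible. Separate the cone $\{\operatorname{He}(M^*Y):M\in\mathcal M\}$ from the positive definite matrices. This gives a nonzero $\Sigma_0\succeq0$ with $\operatorname{Re}\operatorname{tr}(M^*Y\Sigma_0)\le0$ on $\mathcal M$.

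Take $\Sigma=\Sigma_0+\delta I$ and write $X=\Sigma^{1/2}Z$ with $Z$ standard. By (6),

$$
M_\Sigma=\mathbb E[\varphi(X)Z^*]\Sigma^{-1/2}=O(\delta^{-1/2}).
$$

Using (12), we obtain

$$
c\,\mathbb E|X|^p\le\delta\operatorname{Re}\operatorname{tr}(M_\Sigma^*Y)=O(\delta^{1/2}).
$$

The left side stays bounded away from zero as $\delta\to0$, a contradiction. ∎

**Remark 2.** Replacing $M$ by $M+\varepsilon I$ makes both conditions in (11) strict. They are then inequalities (26)–(27) of [8]. As noted there, for $T=[\tau_1,\tau_2]$ only the endpoints need to be checked, so (11) consists of three 2×2 linear matrix inequalities.

A design is *balanced* if $G,A,B,D$ commute with $J$. Its admittance is then $\operatorname{diag}(Y^+,Y^-)$ in sequence coordinates. For such designs the condition becomes a phase test, of the kind used as a sufficient condition in [16].

**Proposition 5.** Let $\mathcal K$ consist of balanced designs and be closed under small balanced changes of each gain. Then $\mathcal K$ is PnP if and only if its designs are admissible and, for each $\nu>0$, there are angles $\theta_\pm$ with

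$$
\operatorname{Re}\big(e^{-j\theta_\pm}Y_\kappa^\pm(j\nu)\big)>0\quad(\kappa\in\mathcal K),\qquad \operatorname{Re}\big(e^{-j\theta_\pm}y_\tau^\pm\big)\ge0\quad(\tau\in T).
$$

*Proof.* Sufficiency is Theorem 1(i) with $M=\operatorname{diag}(e^{j\theta_+},e^{j\theta_-})$.

For necessity, admissibility follows as in Proposition 1(ii), whose perturbation is balanced. The change $\delta B+\delta D/(j\nu)=z(j\nu I+A)$ is also balanced, and it replaces $Y$ by $Y+zI$. Hence Proposition 2 applies, and the numbers $Y_\kappa^+(j\nu)$ form an open set.

Suppose that $\sum_r\mu_rY_r^++\sum_lb_ly_{\tau_l}^+=0$, with nonnegative weights and some $\mu_r>0$. Take two nodes of admittance $\sum_r\mu_rY_r$, joined by edges of admittances $b_ly_{\tau_l}/2$. The voltages $e_+$ and $-e_+$ solve the nodal equations, which contradicts Propositions 1 and 2.

The open convex cone generated by the $Y_\kappa^+(j\nu)$ is thus disjoint from the convex cone, including zero, generated by the $-y_\tau^+$. A separating line gives $\theta_+$. The same argument gives $\theta_-$. ∎

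### 3.4 Gain tolerance of passive designs

We now return to the local test of [2], in the non-strict and line-independent form of [3]. Call a design *passive* if

$$
F^T\mathcal P+\mathcal PF\preceq0\quad\text{for some }\mathcal P=\operatorname{diag}(CI_2,\mathcal P_{22})\succ0. \tag{13}
$$

The next proof shows that, for admissible designs, (13) forces $A^{-1}D$ to be symmetric. The test itself therefore leaves no tolerance on the gain. Theorem 1 decides when a tolerance nevertheless exists.

**Proposition 6.** Let $\bar\tau=\sup T<\infty$, and let $\kappa_1,\dots,\kappa_m$ be admissible and passive. They belong to a common open PnP catalogue if and only if, for every $\nu>0$, every convex combination of the matrices $Y_r=Y_{\kappa_r}(j\nu)$ is nonsingular. This holds, in particular, if $\operatorname{He}Y_r\succ0$ for all $r$ and $\nu$.

*Proof.* A singular convex combination is a one-node instance of Proposition 2. Together with Proposition 1, this proves necessity.

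For sufficiency, apply (13) to exponential solutions driven by an injected current. This gives $\operatorname{He}Y_{\kappa_r}(s)\succeq0$ for $\operatorname{Re}s\ge0$, $s\neq0$. Near zero, $Y_{\kappa_r}(s)=N_r/s+O(1)$, where $N_r=A_r^{-1}D_r$ is invertible. Letting $s\to0$ along the imaginary axis and along the positive axis shows that $N_r$ is symmetric and positive definite. Letting $s=j\nu\to j\infty$ gives $\operatorname{He}G_r\succeq0$.

Admissibility persists under small changes of the gains. It remains to find multipliers for a neighbourhood of the gains that does not depend on $\nu$.

*Low frequencies.* Choose $\theta>0$ with $\theta+\arctan(2\bar\tau\omega_0)\le\pi/2$. By (3), $\varphi(x)=e^{-j\theta}x$ satisfies (L) for $\nu\le\omega_0$. For unit $x$,

$$
\nu\langle\varphi(x),Y_rx\rangle=\sin\theta\;x^*N_rx+O(\nu).
$$

Hence (D) holds on some interval $(0,\nu_1]$, uniformly for nearby gains.

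*High frequencies.* Let $\mu=1/(2\bar\tau)$ and $\varphi(x)=(1+j\mu/\nu)x$. Condition (L) reduces to $1-\mu\tau(\sigma\nu\pm\omega_0)/\nu\ge0$, which holds for $\nu\ge\omega_0$. For unit $x$, and uniformly for nearby gains,

$$
\langle\varphi(x),Yx\rangle=\mu C_r+x^*(\operatorname{He}G_r)x+O(1/\nu).
$$

Hence (D) holds on some interval $[\nu_2,\infty)$.

*Intermediate frequencies.* Fix $\nu\in[\nu_1,\nu_2]$. For each unit $x$, the convex hull of the vectors $Y_rx$ misses zero. Some vector thus has positive inner product with all of them, and it also works for nearby $x$. A partition of unity gives a smooth $\psi$ on the sphere with $\langle\psi(x),Y_rx\rangle>0$ for all $r$. Extend it by $\psi(tx)=t\psi(x)$ for $t\ge0$. The extension is globally Lipschitz.

For $\varepsilon>0$, the map $\varphi(x)=x+\varepsilon\psi(x)$ satisfies (D), because $\operatorname{He}Y_r\succeq0$. Also,

$$
\operatorname{He}y_\tau\succeq\big(1+\bar\tau^2(\nu+\omega_0)^2\big)^{-1}I,\qquad\|y_\tau\|\le1 .
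$$

For small $\varepsilon$, the left side of (L) is therefore at least a positive constant times $|x-x'|^2$. Both properties persist under small changes of the frequency and the gains.

A finite cover of $[\nu_1,\nu_2]$ gives one neighbourhood of the gains that works at all frequencies. Theorem 1(i) completes the proof. ∎

### 3.5 Plug-and-play operations

Theorem 1 leads to the following protocol. The network operator publishes maps $\varphi_\nu$ satisfying (L), and each DGU runs a test that involves only its own design.

**Algorithm 1.** Test of a design $\kappa$.

(A) If $F$ or $-A$ is not Hurwitz, reject.

(B) Accept if $\langle\varphi_\nu(x),Y_\kappa(j\nu)x\rangle>0$ for all $x\neq0$ and $\nu>0$. Otherwise reject.

**Plugging-in operation.** An accepted DGU can be connected to any ImG of accepted DGUs, through any lines satisfying Assumption 1. The new ImG is asymptotically stable, and no controller has to be retuned.

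**Unplugging operation.** Any DGUs or lines can be removed, even if the network splits. The remaining ImG is asymptotically stable.

By Theorem 1(ii), every open PnP catalogue is accepted in full for a suitable choice of the maps $\varphi_\nu$.

## 4 Examples

In both scenarios, $T$ is any bounded set satisfying Assumption 1, and $G=0$. We use designs of the form

$$
B=N+bI,\qquad D=AN,\qquad N=N^T\succ0,\quad b>0,\quad \operatorname{He}A\succeq0 .
$$

For these, (4) becomes

$$
Y(s)=C(sI+\omega_0J)+\frac Ns+b\,(sI+A)^{-1}. \tag{14}
$$

With $\zeta=w-Nv$, we have $\dot\zeta=-A\zeta-bV$. Along the isolated DGU, the function $\frac12(C|V|^2+v^TNv+|\zeta|^2/b)$ has derivative $-\zeta^TA\zeta/b$. Hence these designs are passive. If $-A$ is Hurwitz, then $D$ is invertible, and $F$ is Hurwitz exactly when $Y(j\nu)$ is nonsingular for all $\nu>0$.

### 4.1 Scenario 1: existence of open PnP catalogues

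Take $A=aI$ with $a>0$. Then

$$
\operatorname{He}Y(j\nu)=\frac{ab}{a^2+\nu^2}\,I\succ0 .
$$

Such gains exist for all electrical parameters. By Proposition 6, any finite collection of converter models can be given controllers with a common positive gain tolerance, valid for ImGs of every size and topology.

### 4.2 Scenario 2: a PnP catalogue with no linear multiplier

Take $\omega_0=C=b=1$. For $r=1,2,3$, let

$$
A_r=\begin{bmatrix}0&-r\\r&1\end{bmatrix},\qquad N_1=\operatorname{diag}(7,12),\quad N_2=\operatorname{diag}(5,9),\quad N_3=\operatorname{diag}(9,8).
$$

**Proposition 7.** These three designs belong to an open PnP catalogue. At $\nu=\sqrt6$ they have no common linear multiplier. At that frequency, no nonzero matrix $M$ satisfies even $\operatorname{He}(M^*Y)\succeq0$ throughout the open catalogue.

*Proof.* Each $-A_r$ is Hurwitz, because $A_r$ has trace $1$ and determinant $r^2$. Write $Y_r=Y_{\kappa_r}(j\nu)$. By (14), $\langle x,Y_rx\rangle$ is the squared modulus of the second entry of $(j\nu I+A_r)^{-1}x$. It vanishes exactly on the complex multiples of

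$$
x_r=(j\nu,\ r)^T,
$$

written in $dq$ coordinates. The three vectors $x_r$ are pairwise nonparallel. With $(\eta_1,\eta_2,\eta_3)=(1,-2,1)$, direct substitution in (14) gives

$$
Y_rx_r=\Big(6-\nu^2+\eta_r,\ \ \frac{j(r+1)(\nu^2-6)}{\nu}\Big)^T. \tag{15}
$$

This vector is nonzero for every $\nu>0$.

Suppose that a convex combination $\sum_r\mu_rY_r$ annihilates some $x\ne0$. Pairing with $x$ shows that $x$ is parallel to $x_r$ whenever $\mu_r>0$. Only one weight can then be positive, and this contradicts (15). All convex combinations are thus nonsingular. In particular, the designs are admissible, and Proposition 6 gives an open PnP catalogue containing them.

At $\nu=\sqrt6$ we have $Y_rx_r=\eta_r(1,0)^T$, and $\sum_r\eta_rx_r=0$. For every matrix $M$, therefore,

$$
\sum_{r=1}^3\langle Mx_r,Y_rx_r\rangle=\Big\langle M\sum_r\eta_rx_r,\ (1,0)^T\Big\rangle=0 .
$$

The three terms cannot all be positive, so no linear multiplier exists.

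If $\operatorname{He}(M^*Y)\succeq0$ throughout the open catalogue, each term must be zero. The linear functional $Y\mapsto\langle Mx_r,Yx_r\rangle$ then has a local minimum at $Y_r$, so $Mx_r=0$. The vectors $x_r$ span $\mathbb C^2$, and hence $M=0$. ∎

**Remark 3.** The example also fails the bus-level test of [9, Lemma 7], when one quadratic form

$$
x^*\Pi_{11}x+2\langle\Pi_{12}x,\iota\rangle+\iota^*\Pi_{22}\iota
$$

in the voltage $x$ and the injected current $\iota$ is used at all buses and for all networks. That test requires the sum of the forms to be nonpositive on the network, and each form to be positive when $\iota=Yx\neq0$. Consider two buses with opposite voltages, and let the line resistance tend to infinity and to zero. This forces $\Pi_{11}\preceq0$ and $\Pi_{22}\preceq0$. The matrix $M=\Pi_{12}$ would then satisfy (D) for all three designs, which is impossible. We make no comparison with the tests in [9] that use the data of individual lines.

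## 5 Conclusions

For the linear ImG model of [2] and for catalogues that are open in the gains, line-independent PnP stability is equivalent to local admissibility together with a shared multiplier at each frequency. This holds for dynamic and for QSL lines. Linear multipliers are enough for a single design from such a catalogue and for open catalogues of balanced designs. They can fail for three heterogeneous designs.

Several questions remain. The condition must be checked at all frequencies, and we have no bound on the polynomial degree in Proposition 3. We do not know whether two designs from an open PnP catalogue always share a linear multiplier. Necessity for catalogues without tolerance, nonlinear loads and unsynchronized clocks are not treated here.
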